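# Near-Optimal Placement of Trusted Agents for Resilient Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract—** Distributed optimization withstands any number of Byzantine agents if the trusted agents form a connected dominating set. Against at most $F$ adversaries, far fewer trusted agents may suffice, but choosing them is NP-hard. This paper studies how well the cheapest choice can be approximated, for a known, connected, undirected network of $n$ agents in which messages may be relayed. When all agents are equally expensive to protect, we give a deterministic polynomial-time algorithm that is within a factor $O(\log n)$ of the optimum for every $F$. When prices differ, we prove that no polynomial-time algorithm achieves even a polylogarithmic factor, assuming the Exponential Time Hypothesis. We then show that a small margin removes this barrier. For arbitrary prices, a randomized algorithm finds a trusted set that tolerates $\lfloor(1-\varepsilon)F\rfloor$ adversaries, at $O(\varepsilon^{-2}\log n)$ times the optimal price for $F$. In both algorithms the factor $\log n$ is best possible up to a constant, under standard complexity assumptions.

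## I. INTRODUCTION

In distributed optimization, networked agents minimize a combination of their local cost functions by exchanging messages. A compromised agent can falsify these messages and steer the outcome. Resilient algorithms counter this with redundancy in the network [1], [2]. Without further assumptions such redundancy is unavoidable, since agreement against $F$ Byzantine agents needs connectivity $2F+1$ [3], [4].

An alternative is to protect some agents so well that they can be trusted. Building on the consensus protocol of [5], Zhao, He and Wang [6] proposed an optimization algorithm for any number of adversaries. It requires the trusted agents to form a connected dominating set. This makes no use of the redundancy that the network already has, and it can be wasteful by a factor of order $n/F$ (Section V). A designer therefore needs to know which agents to protect, at the least price, against a given threat $F$.

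The condition is that the trusted agents meet every small vertex separator. Abbas, Laszka and Koutsoukos [7] posed the corresponding minimization problem, proved it NP-hard and gave heuristics. Mitra *et al.* [8] proved NP-completeness of a related placement problem in estimation. Transversals of small separators also describe optimal defense in the network game of [9]. A standard hitting-set argument gives the approximation factor $2F$. For unbounded $F$ the problem is that of a minimum connected dominating set, where the factor $O(\log n)$ is known with and without prices [10], [11]. We know of no earlier logarithmic guarantee for general $F$.

Two neighboring lines of work do not cover this problem. Fault-tolerant dominating sets [12] must meet all separators, including the large ones. The edge analogue, in which links are chosen to cover all small edge cuts, has logarithmic and constant-factor algorithms [13], [14]. These rest on counting or uncrossing edge cuts, whereas even the minimum vertex separators can be exponentially many [15].

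The main contributions are as follows.

1. For equal prices, we give a deterministic $O(\log n)$-approximation for every $F$, with no loss of tolerance (Theorem 4.6). This settles the approximability of the connectivity version of the problem in [7] up to a constant factor, unless P = NP.
2. For arbitrary prices, we give a randomized $O(\varepsilon^{-2}\log n)$-approximation that gives up an $\varepsilon$ fraction of the tolerance (Theorem 4.10).
3. We prove that some such loss is necessary. Under the Exponential Time Hypothesis (ETH), the problem with prices and exact tolerance is hard to approximate within an almost polynomial factor (Theorem 4.11).

Several ingredients come from earlier work. The first algorithm starts with submodular covering [16], as in source location [17]. It compares sides of separators by size, in the manner of Mader [18], and halves the number of minimal deficient sets, as in [19]. The analysis of the second algorithm adapts the merging of components along short connectors [15] and the thinning argument of [20], [21]. The hardness proof joins two cliques by a bipartite graph, a device also used in [22]. The main new steps are an overlap bound for chains of separators (Lemma 4.4), and a rounding that preserves almost all of the connectivity supplied by untrusted agents (Lemmas 4.8 and 4.9).

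Section II formulates the problem. Section III presents the algorithms and Section IV analyzes them. Section V gives an example and Section VI concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Network Model

The network is a connected undirected graph $G=(V,E)$ with $n\ge3$ agents. A nonempty set $T\subseteq V$ is **trusted**. At most $F$ agents outside $T$ are **adversaries**. They may collude and send different messages to different neighbors. Communication is synchronous, and all agents know $G$, $T$ and $F$.

For $X\subseteq V$, let $N(X)$ be the set of agents outside $X$ that have a neighbor in $X$. Write
$$N[X]=X\cup N(X),\qquad X^*=V\setminus N[X],\qquad \gamma(X)=|N(X)|.$$
Then $N(X^*)\subseteq N(X)$. The function $\gamma(X)=|N[X]|-|X|$ is submodular. A set $U$ is *dominating* if $N[U]=V$. A *separator* is a set whose deletion leaves at least two components.

*Definition 2.1:* An *$r$-shield* is a nonempty set that meets every separator of fewer than $r$ agents.

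For $r\ge n-1$, the $r$-shields are exactly the connected dominating sets.

Given $P\neq\emptyset$, $Q$ and $T$, one minimum-cut computation solves
$$\min\{\gamma(X): P\subseteq X,\ N[X]\cap Q=\emptyset,\ N(X)\cap T=\emptyset\}.\tag{1}$$
Every separator test in our algorithms reduces to polynomially many instances of (1).

### B. Distributed Optimization under Adversary Attacks

As in [6], agent $i$ has a convex, continuously differentiable cost $f_i:\mathbb R\to\mathbb R$ with bounded derivative and a nonempty compact set of minimizers. We say that $T$ *tolerates $F$ adversaries* if some deterministic protocol achieves the following for all costs and all attacks. The estimates of the non-adversarial agents converge to a common point, and this point minimizes a convex combination of their costs.

The next lemma is the classical argument of [3], [4], applied with trusted agents.

*Lemma 2.2:* A nonempty set $T$ tolerates $F$ adversaries if and only if it is a $(2F+1)$-shield.

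*Proof:* Let $T$ be a $(2F+1)$-shield. By the max-flow min-cut theorem, any two nonadjacent agents are joined by $2F+1$ paths, not necessarily distinct, that share no untrusted internal agent. A majority vote over these paths gives a reliable channel. One trusted agent can therefore query the derivatives of all trusted agents, minimize their average cost by doubling and bisection, and send its iterates to everyone.

Conversely, suppose that $V$ is partitioned into $A,Y_1,Y_2,B$, where $A$ and $B$ are nonempty and have no link between them, and each $Y_i$ consists of at most $F$ untrusted agents. Take two copies of $G$, indexed by $j=0,1$, and let the links between $Y_1$ and $B$ join opposite copies. Run the protocol with cost $\sqrt{1+(x-j)^2}$ throughout copy $j$.

The agents of $A^j\cup Y_2^j\cup B^j$ see an execution in $G$ with adversaries $Y_1$, so they converge to $j$. The agents of $A^0\cup Y_1^0\cup B^1$ see an execution with adversaries $Y_2$, so they have a common limit. This is a contradiction. ■

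The reliable channels emulate a complete graph, in which $T$ is a connected dominating set. Hence the algorithm of [6] can also be run over any $(2F+1)$-shield.

### C. Problem of Interest

Protecting agent $v$ has a rational price $c_v\ge0$, and $c(T)=\sum_{v\in T}c_v$. We want to approximate
$$\mathrm{OPT}_r=\min\{c(T): T\text{ is an }r\text{-shield}\}.\tag{2}$$
The integer $r\ge1$ is part of the input. The case $r=2F+1$ is the placement problem for $F$ adversaries.

## III. ALGORITHM DESIGN

### A. Equal Prices

Here we may assume $r\le n$. Given the current trusted set $T$, call $X$ *exposed* if
$$X\neq\emptyset,\qquad X^*\ne\emptyset,\qquad N(X)\cap T=\emptyset,\qquad\gamma(X)<r .$$
A nonempty $T$ is an $r$-shield exactly when no set is exposed. If $X$ is exposed, so is $X^*$.

A nonempty $R\subseteq T$ is an *anchor set* if it meets every exposed set. It remains one when $T$ grows. For $b\in R$, a *$b$-set* is an exposed set $A$ with $A\cap R=R\setminus\{b\}$.

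To find a first anchor set we use $g=\sum_{v\in V}g_v$, where
$$g_v(T)=\min\big(\{r\}\cup\{\gamma(X):v\in X,\ N[X]\cap T=\emptyset\}\big).$$

**Algorithm 1** (equal prices)

1. Starting from the empty set, repeatedly add an agent that increases $g$ the most, until $g=nr$. Call the result $T_0$, and set $T=R=T_0$.
2. If no set is exposed, return $T$. Otherwise shrink $R$ to an inclusion-minimal anchor set.
3. For each $b\in R$, repeat the following while a $b$-set exists. Find a $b$-set $A$ and a set $Q$ of at most three agents such that
$$N[A']\subseteq A\quad\text{for every $b$-set $A'$ with }N(A')\cap Q=\emptyset .\tag{3}$$
Then add $Q$ to $T$.
4. Go to step 2.

One execution of step 3 is called a *phase*.

### B. Arbitrary Prices

Fix $0<\varepsilon<1$. We use a variable $z_v\in[0,1]$ for each agent and a variable $y_{vu}\ge0$ for each ordered pair of neighbors.

These variables define a capacitated network. Each agent $v$ has a *plain* node $v^\circ$ of capacity $1$ and a *protected* node $v^\bullet$ of capacity $rz_v$. Each link $uv$ of $G$ gives four undirected links:

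| link | $u^\circ v^\circ$ | $u^\bullet v^\circ$ | $u^\circ v^\bullet$ | $u^\bullet v^\bullet$ |
|---|---|---|---|---|
| capacity | $\infty$ | $z_u$ | $z_v$ | $r(y_{uv}+y_{vu})$ |

Consider the following linear program, which has polynomial size:
$$\begin{aligned}\min\ &\textstyle\sum_v c_vz_v\\ \text{s.t. }\ &y_{vu}\le z_v,\qquad \textstyle\sum_v y_{vu}\le z_u,\\ &\text{for all distinct nonadjacent $s,t$, there is a flow of value $r$}\\ &\text{from the nodes of $N(\{s\})$ to the nodes of $N(\{t\})$.}\end{aligned}\tag{4}$$
Each pair has its own flow. Node capacities also apply where a flow starts or ends.

A *draw* from a solution $(z,y)$ is the following random set. Each agent $v$ becomes a *leader* with probability $z_v$. Each leader $v$ *recruits* each neighbor $u$ with probability $y_{vu}/z_v$. All choices are independent, and the draw consists of the leaders and the recruits. A *batch* is the union of $\ell=\lceil136/\varepsilon\rceil$ independent draws.

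**Algorithm 2** (arbitrary prices)

1. By greedy weighted set cover, find a set $D$ that meets $N[\{v\}]$ for every $v$ of degree less than $r$. If $D$ is empty, add a cheapest agent to it.
2. Solve (4), and let $\mathrm{LP}$ be its value.
3. Sample $K=\lceil4\cdot10^4\,\varepsilon^{-1}\ln n\rceil$ independent batches $S_1,\dots,S_K$. Set $T=D\cup S_1\cup\dots\cup S_K$.
4. If $T$ meets every separator of at most $(1-\varepsilon)r$ agents and $c(T)\le c(D)+4\ell K\cdot\mathrm{LP}$, return $T$. Otherwise go to step 3.

The constants have not been optimized.

## IV. PERFORMANCE ANALYSIS

Subsections A and B treat Algorithm 1, with $c_v=1$. Subsections C and D treat Algorithm 2. Subsection E gives the lower bounds.

### A. Anchors and Chains of Separators

*Lemma 4.1:* $T_0$ is an anchor set for $T=T_0$, and $|T_0|\le(1+2\ln n)\mathrm{OPT}_r$.

*Proof:* Each $g_v$ is nondecreasing, and $X=V$ shows that $g_v(\emptyset)=0$. We check that
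$$g_v(T\cup T')+g_v(T\cap T')\le g_v(T)+g_v(T').$$
If a term on the right equals $r$, this follows from monotonicity. Otherwise let $X$ and $X'$ attain the two terms. Then $X\cap X'$ is admissible for $T\cup T'$ and $X\cup X'$ is admissible for $T\cap T'$, so the submodularity of $\gamma$ gives the inequality.

Every $r$-shield has $g=nr$. By Wolsey's theorem [16], greedy covering for a nondecreasing integer submodular function with $g(\emptyset)=0$ is within a factor $1+\ln\max_v g(\{v\})$ of the optimum. This factor is at most $1+\ln(nr)\le1+2\ln n$. Finally, an exposed set disjoint from $T_0$ would give $g(T_0)<nr$. ■

We use two facts repeatedly. First, if $R$ is an anchor set, then
$$X\ne\emptyset,\quad X\cap R=\emptyset,\quad N(X)\cap T=\emptyset\quad\Longrightarrow\quad\gamma(X)\ge r.\tag{5}$$
Second, for any sets $X_1,X_2$, put $Y_i=N(X_i)$ and $Z_{ij}=(Y_i\setminus X_j^*)\cup(Y_j\cap X_i^*)$, where $\{i,j\}=\{1,2\}$. A neighbor of $X_i^*\cap X_j$ lies in neither $X_i$ nor $X_j^*$. Therefore
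$$N(X_i^*\cap X_j)\subseteq Z_{ij},\qquad |Z_{12}|+|Z_{21}|=\gamma(X_1)+\gamma(X_2).\tag{6}$$

*Lemma 4.2:* If $X_1,X_2$ are $b$-sets and $|X_1^*|\le|X_2^*|$, then $X_1^*\cap X_2=\emptyset$.

*Proof:* Neither $X_1^*\cap X_2$ nor $X_2^*\cap X_1$ contains an anchor. Suppose that the first set is nonempty. By (5) and (6), $|Z_{12}|\ge r$. Hence $|Z_{21}|<r$, and the second set is empty.

The inequality $|Z_{12}|>|Y_1|$ says that $|Y_2\cap X_1^*|>|Y_1\cap X_2^*|$. Thus
$$|X_1^*|\ge|X_1^*\cap X_2^*|+|Y_2\cap X_1^*|>|X_1^*\cap X_2^*|+|Y_1\cap X_2^*|=|X_2^*|,$$
a contradiction. ■

*Lemma 4.3:* If a $b$-set exists, then a pair $(A,Q)$ satisfying (3) exists and can be found in polynomial time.

*Proof:* Choose a $b$-set $A_0$ for which $B=A_0^*$ is smallest. Call a $b$-set *near* if its distance from $B$ is at most two. The set $A_0$ is near, because $\emptyset\neq N(B)\subseteq N(A_0)$. Choose a near $b$-set $A_1$ with $|A_1^*|$ largest. Let $Q$ consist of the agents of a shortest path from $B$ to $A_1$, with ends $u\in B$ and $w\in A_1$.

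Every near $A'$ satisfies $|B|\le|A'^*|\le|A_1^*|$. Lemma 4.2 gives $u\notin A'$ and $w\notin A'^*$, so the path meets $N(A')$. Hence a $b$-set $A'$ with $N(A')\cap Q=\emptyset$ is not near, which means that $N[A']\subseteq B^*$. The set $A=B^*$ is a $b$-set, and (3) holds.

To find a pair, try every $Q$ of at most three agents. Use (1) to compute the union $W$ of all $b$-sets $A'$ with $N(A')\cap Q=\emptyset$. Then use (1) to look for a $b$-set containing $N[W]$. ■

In one phase, anchor $b$ therefore produces $b$-sets $A_b^1,\dots,A_b^{k_b}$ with
$$N[A_b^{j+1}]\subseteq A_b^j .\tag{7}$$
These sets decrease strictly, so $k_b\le n$. For fixed $b$, the separators $N(A_b^j)$ are pairwise disjoint.

### B. Overlap of the Chains and Optimality of Algorithm 1

*Lemma 4.4:* In every phase, $\sum_{b\in R}k_b\le4\,\mathrm{OPT}_r+4|R|$.

*Proof:* An optimal shield meets every $N(A_b^j)$. It suffices to show that no agent lies in five of the separators $N(A_b^j)$ with $j\le k_b-4$.

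Suppose that $w$ does. The five separators belong to five different anchors, which we call $1,\dots,5$. For each of them, rename the next four sets of its chain as $A_b^1,\dots,A_b^4$. By (7), $w\in(A_b^1)^*$. We apply (5) with the set $T$ at the start of the phase, for which all these sets are exposed.

Let $L_i^j$ be the set of agents that lie in at least $i$ of $A_1^j,\dots,A_5^j$. Every agent of $N[L_i^j]$ lies in at least $i$ of the sets $N[A_b^j]$. It follows that $N(L_i^j)\subseteq\bigcup_bN(A_b^j)$, which misses $T$. Since $\sum_i|L_i^j|=\sum_b|A_b^j|$, it also follows that
$$\sum_{i=1}^5\gamma(L_i^j)\le\sum_{b=1}^5\gamma(A_b^j)<5r .$$
For $i\le4$ we have $R\subseteq L_i^j$ and $w\in(L_i^j)^*$. Applying (5) to $(L_i^j)^*$ gives $\gamma(L_i^j)\ge r$. Therefore
$$\gamma(L_4^j)<2r,\qquad\gamma(L_5^j)<r .\tag{8}$$

Let $I_b^j$ be the intersection of the four sets $A_{b'}^j$ with $b'\ne b$. The sets $I_b^j$ have union $L_4^j$, and any two of them intersect in $L_5^j$. Also $N[I_b^{j+1}]\subseteq I_b^j$. Define
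$$X_b=I_b^2\setminus\big(N[L_4^4]\cup N[L_5^1]\big).$$
These sets contain no anchor, since $R\subseteq L_4^4$.

*The sets $X_b$ have few neighbors in total.* We have $N[X_b]\subseteq I_b^1\setminus L_5^1$. So the sets $N[X_b]$ are pairwise disjoint, and $N[X_b]$ misses $I_{b'}^2$ for $b'\neq b$. An agent of $N(X_b)$ outside $I_b^2$ therefore lies in $N(L_4^2)$. An agent of $N(X_b)$ inside $I_b^2$ lies in $N(L_4^4)\cup N(L_5^1)$. Thus each $N(X_b)$ misses $T$, and by (8),
$$\sum_{b=1}^5\gamma(X_b)\le\gamma(L_4^2)+\gamma(L_4^4)+\gamma(L_5^1)<5r.\tag{9}$$

*Each $X_b$ is nonempty.* By (5), the component of $G[(A_b^1)^*]$ that contains $w$ contains an anchor, which must be $b$. Take a path from $b$ to $w$ in this component. It starts in $I_b^3$ and ends outside $I_b^3$. Let $v$ be its first agent outside $I_b^3$. Then $v\in I_b^2$ and $v\notin N[I_b^4]$. The sets $L_5^1$ and $I_{b'}^4$ with $b'\ne b$ lie in $A_b^1$, and the path avoids $N[A_b^1]$. Hence $v\in X_b$.

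Now (5) gives $\gamma(X_b)\ge r$ for all five anchors, which contradicts (9). ■

*Lemma 4.5:* If an exposed set remains after a phase, then step 2 at least halves $|R|$.

*Proof:* Call $X\cap R$ the *trace* of an exposed set $X$. If the trace were $\{b\}$, then $X^*$ would be a $b$-set. None remains after the phase, so every trace has at least two anchors.

Suppose that $X_1,X_2$ have distinct inclusion-minimal traces $R_1,R_2$ that intersect. The sets $X_1^*\cap X_2$ and $X_2^*\cap X_1$ meet $R$ in the nonempty sets $R_2\setminus R_1$ and $R_1\setminus R_2$. By (6), one of them is exposed, which contradicts minimality.

So the minimal traces are pairwise disjoint. A minimal anchor subset of $R$ consists of exactly one agent from each of them. ■

**Theorem 4.6:** For every connected graph, every $r$ and equal prices, Algorithm 1 returns an $r$-shield $T$ in polynomial time, and
$$|T|\le(25+68\ln n)\,\mathrm{OPT}_r .$$
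For $r=2F+1$, this set tolerates $F$ adversaries.

*Proof:* Every phase starts with $|R|\ge2$, because $R$ meets both an exposed set $X$ and $X^*$. By Lemma 4.5, there are at most $\log_2n$ phases, and their values of $|R|$ sum to at most $2|T_0|$. By Lemma 4.4, a phase adds at most $12\,\mathrm{OPT}_r+12|R|$ agents. Hence
$$|T|\le25|T_0|+12\,\mathrm{OPT}_r\log_2n .$$
Lemma 4.1 gives the bound, Lemma 4.3 the running time, and Lemma 2.2 the last claim. ■

### C. The Relaxation and the Effect of One Batch

*Lemma 4.7:* $\mathrm{LP}\le\mathrm{OPT}_r$, and the expected price of a draw is at most $2\,\mathrm{LP}$.

*Proof:* Let $T$ be an $r$-shield and $z$ its indicator vector. Choose a rooted spanning tree in each component of $G[T]$. Set $y_{vu}=1$ if $v$ is the parent of $u$, and $y_{vu}=0$ otherwise. The first two constraints of (4) hold.

For nonadjacent $s,t$, take $r$ paths between them that share no untrusted internal agent. Map their untrusted internal agents to plain nodes and their trusted internal agents to protected nodes. Replace each step between two protected nodes by the corresponding tree path, and remove cycles. Each protected node and each tree link is used at most $r$ times. Each plain node, and hence each link at a plain node, is used at most once. This is the required flow.

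Finally, agent $u$ belongs to a draw with probability at most $z_u+\sum_vy_{vu}\le2z_u$. ■

Let $q(U)$ be the number of components of $G[U]$. Fix a dominating set $U$ with $q(U)\ge2$. For a component $P$, partition $V$ into
$$O=N[P]\cap N[U\setminus P],\qquad A=N[P]\setminus O,\qquad B=N[U\setminus P]\setminus O .$$
Let $H$ be the bipartite graph of links between $A$ and $B$. For $S\subseteq V$, let $C(S)$ be the set of agents with an $H$-neighbor in $S$.

A *connector* of $P$ is either one agent of $O\cup C(S)$ or the two ends of a link of $H$. Adding a connector to $U\cup S$ joins $P$ to another component of $U$. We call $P$ *ripe* for $S$ if it is already joined to another component in $G[U\cup S]$, or if it has at least $(1-\varepsilon/2)r$ pairwise disjoint connectors. A ripe component stays ripe when $S$ grows. We call $S$ *good* for $U$ if at least half of the components are ripe.

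*Lemma 4.8:* For every dominating $U$ with $q(U)\ge2$, a batch is good for $U$ with probability at least $1/2$.

*Proof:* Fix a component $P$. Let $S$ be the union of the draws made so far, and suppose that $P$ is not ripe. Write $C=C(S)$. By König's theorem, $H-C$ has a vertex cover $W$ with
$$|O|+|C|+|W|<(1-\varepsilon/2)r.\tag{10}$$
Call an agent of $A\cup B$ *big* if its degree in $H$ is at least $r$, and *small* otherwise. Define
$$\xi_v=\sum_{u:\,vu\in H}y_{vu},\qquad \zeta_w=\sum_{v\text{ small}:\,vw\in H}z_v,$$
$$\theta=\sum_{v\in O\text{ or big}}z_v+\sum_{v\text{ small}}\min(z_v,\xi_v),\qquad \sigma=\sum_{w\in(A\cup B)\setminus C}\min(1,\zeta_w).$$

Delete the following from the capacitated network:

- the plain nodes of $O\cup C\cup W$ and of all agents with $\zeta_w>1$;
- the protected nodes of $O$, of the big agents, and of the small agents with $\xi_v\ge z_v$;
- all remaining links between nodes of $A$ and nodes of $B$.

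Since $C\cup W$ covers $H$, the third item contains no link between two plain nodes. Its links at a plain node $w^\circ$ have total capacity at most $\zeta_w$. Its links between protected nodes have total capacity at most $r\sum\xi_v$, where the sum is over the surviving protected nodes. So the deleted capacity is at most $|O|+|C|+|W|+\sigma+r\theta$.

The deletion blocks the flow in (4) for any $s\in P$ and $t\in U\setminus P$. By (10),
$$\sigma+r\theta>\varepsilon r/2 .$$

Define the *gain* of the next draw to be $1$ if it makes $P$ ripe, and the increase of $|C|/r$ otherwise. We claim that the expected gain is at least $\varepsilon/17$.

*Case 1: $\theta\ge\varepsilon/4$.* The component becomes ripe if an agent of $O$ or a big agent is a leader. It also becomes ripe if a small agent $v$ is a leader and recruits an $H$-neighbor. For $z_v>0$, this has probability at least $z_v(1-e^{-\xi_v/z_v})\ge\frac12\min(z_v,\xi_v)$. These events are independent for different $v$. So $P$ becomes ripe with probability at least $1-e^{-\theta/2}\ge\varepsilon/16$.

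*Case 2: $\sigma\ge\varepsilon r/4$.* Let $Z$ count the agents outside $C$ that have a small leader as an $H$-neighbor. Then $\mathbb EZ\ge\sigma/2\ge\varepsilon r/8$. Let $Z_v$ be the same count with $v$ removed from the leaders. We have $0\le Z-Z_v\le r$ and $\sum_v(Z-Z_v)\le Z$. The Efron–Stein inequality [23] gives
$$\operatorname{Var}Z\le\sum_v\mathbb E(Z-Z_v)^2\le r\,\mathbb EZ .$$
The gain is at least $\min(1,Z/r)\ge Z/(r+Z)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\frac Z{r+Z}\ge\frac{(\mathbb EZ)^2}{\mathbb E[Z(r+Z)]}\ge\frac{\mathbb EZ}{2r+\mathbb EZ}\ge\frac\varepsilon{17}.$$

This proves the claim. As long as $P$ is not ripe we have $|C|<r$, so the total gain until it becomes ripe is at most $2$. Hence
$$\ell\cdot\frac{\varepsilon}{17}\cdot\Pr(P\text{ is not ripe after $\ell$ draws})\le2,$$
and this probability is at most $1/4$. Markov's inequality, applied to the number of components that are not ripe, completes the proof. ■

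### D. Resilience and Optimality of Algorithm 2

There are too many separators for a union bound. Instead, we show that components can be merged around an unknown small separator by a random guess, whose success probability depends only on $\varepsilon$. The guess is used only in the analysis.

*Lemma 4.9:* Let $U$ be dominating with $q=q(U)\ge2$, and let $S$ be good for $U$. There is a random set $U'\supseteq U\cup S$, whose distribution depends only on $U$ and $S$, with the following property. For every $Y$ disjoint from $U\cup S$ with $|Y|\le(1-\varepsilon)r$,
$$\Pr\Big(U'\cap Y=\emptyset\ \text{ and }\ q(U')\le\tfrac{39}{40}q\Big)\ge\pi:=2^{-166/\varepsilon}.$$

*Proof:* For each ripe component that is not yet joined to another one, fix at least $(1-\varepsilon/2)r$ disjoint connectors. The *head* of a one-agent connector is that agent. For a link of $H$, the head is its end in $B$ and the *tail* is its end in $A$. The sets $A$ of different components are disjoint, so each agent is the tail of at most one fixed connector.

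Mark each agent independently with probability $p=\min(1,2/(\varepsilon r))$. Let $\Lambda$ consist of the marked agents and the tails of all fixed connectors with a marked head. Let $J$ be an independent, uniformly random subset of $V$. Put
$$U'=U\cup S\cup(\Lambda\cap J).$$

Now fix $Y$. Each fixed family has at least $\lceil\varepsilon r/2\rceil\ge1/p$ connectors that avoid $Y$. Each of these has a marked head and lies in $J$ with probability at least $p/4$, independently within the family. So every ripe component is joined to another one in $G[U'\setminus Y]$ with probability at least $1-e^{-1/4}>1/5$. The expected number of joined components is at least $q/10$. Hence at least $q/20$ components are joined with probability at least $1/20$.

Also $\mathbb E|\Lambda\cap Y|\le2pr\le4/\varepsilon$, so $\Pr(|\Lambda\cap Y|>160/\varepsilon)\le1/40$.

With probability at least $1/40$, therefore, at least $q/20$ components are joined and $|\Lambda\cap Y|\le160/\varepsilon$. This event depends only on the marks and on $J\setminus Y$. Given these, $J$ misses $\Lambda\cap Y$ with probability at least $2^{-160/\varepsilon}$. Since $U$ is dominating, the added agents create no new component, and so $q(U')\le q-q/40$. Finally, $2^{-160/\varepsilon}/40\ge\pi$. ■

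**Theorem 4.10:** For every connected graph, every $r$, all nonnegative prices and $0<\varepsilon<1$, Algorithm 2 returns a nonempty set $T$ that meets every separator of at most $(1-\varepsilon)r$ agents and satisfies
$$c(T)=O(\varepsilon^{-2}\log n)\cdot\mathrm{OPT}_r .$$
Its expected running time is polynomial in the input size and $1/\varepsilon$. For $r=2F+1$, the set tolerates $\lfloor(1-\varepsilon)F\rfloor$ adversaries.

*Proof:* Let $\delta$ be the probability that the set $T$ of step 3 misses some separator of at most $(1-\varepsilon)r$ agents. We bound $\delta$ through an auxiliary process, whose own random choices are independent of the batches.

Form $U$ by adding each agent to $D$ independently with probability $1-(2n)^{-1/(\varepsilon r)}$. Abort unless $U$ is dominating and $q(U)\ge2$. Then examine $S_1,\dots,S_K$ in order.

- If $S_i$ is not good for $U$, do nothing.
- If $S_i$ is good, sample $U'$ by Lemma 4.9. Abort unless $2\le q(U')\le\frac{39}{40}q(U)$. Otherwise replace $U$ by $U'$.

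We say that the process *survives* if it never aborts. We bound the probability of survival from both sides.

*Upper bound.* A surviving process meets fewer than $h=\lceil40\ln n\rceil$ good batches, since $n(39/40)^h\le1$. Each batch is independent of the set $U$ for which it is examined. By Lemma 4.8, it is good with conditional probability at least $1/2$. As $h\le K/4$, Hoeffding's inequality gives
$$\Pr(\text{survival})\le\Pr\big(\mathrm{Bin}(K,\tfrac12)\le K/4\big)\le e^{-K/8}.\tag{11}$$

*Lower bound.* Condition on all batches, and suppose that $T$ misses a separator $Y$ with $|Y|\le(1-\varepsilon)r$. Fix one such $Y$.

The initial set $U$ avoids $Y$ with probability at least $(2n)^{-1/\varepsilon}$. Every agent not dominated by $D$ has at least $\varepsilon r$ neighbors outside $Y$. So, given that $U$ avoids $Y$, it is dominating with probability at least $1-n/(2n)=1/2$.

A dominating set that avoids $Y$ meets every component of $G-Y$, and hence has $q\ge2$. By Lemma 4.9, at each good batch the process continues and still avoids $Y$ with conditional probability at least $\pi$. At most $h$ such steps can occur. Averaging over the batches gives
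$$\Pr(\text{survival})\ge\delta\cdot\tfrac12(2n)^{-1/\varepsilon}\pi^h .\tag{12}$$

By (11), (12) and $h\le41\ln n$,
$$\ln(4\delta)\le\ln8+\varepsilon^{-1}\big(\ln(2n)+166\,h\ln2\big)-K/8\le0 .$$
Thus $\delta\le1/4$.

By Lemma 4.7 and Markov's inequality, the price test in step 4 fails with probability at most $1/2$. So each attempt is accepted with probability at least $1/4$. Every $r$-shield is feasible for the covering problem in step 1, which gives $c(D)\le(1+\ln n)\mathrm{OPT}_r$. The price bound follows from $\mathrm{LP}\le\mathrm{OPT}_r$ and $\ell K=O(\varepsilon^{-2}\log n)$. The last claim follows from Lemma 2.2. ■

### E. Limits of Approximation

**Theorem 4.11:** There are constants $a_1,a_2>0$ such that the following hold.

(i) Assuming ETH, no polynomial-time algorithm always finds a $(2F+1)$-shield of price at most $n^{1/(\log\log n)^{a_1}}\,\mathrm{OPT}_{2F+1}$. This holds even if every price is $1$ or $n^2$.

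(ii) Unless P = NP, no polynomial-time algorithm always finds a set that tolerates $\lfloor F/2\rfloor$ adversaries and has price at most $a_2\ln n\cdot\mathrm{OPT}_{2F+1}$. This holds even for equal prices.

*Proof:* (i) The Densest $k$-Subgraph problem asks for $k\ge2$ vertices that span the most edges of a graph $\Gamma$ on $n_0$ vertices. Manurangsi [24] proved that, under ETH, it has no polynomial-time approximation within $n_0^{1/(\log\log n_0)^a}$, for some constant $a>0$.

Let $\Gamma$ have $M\ge1$ edges, oriented arbitrarily, and put $\kappa=2n_0+2$. We build $G$ from two cliques $V_1$ and $V_2$.

- The clique $V_i$ contains an agent $s_i$ and a copy $v_i$ of each vertex $v$ of $\Gamma$.
- For each oriented edge $(u,v)$, add $\kappa$ paths $u_1,e_2,e_1,v_2$. Each path has its own new agents $e_1\in V_1$ and $e_2\in V_2$.

There are no other links between the cliques. Vertex copies have price $1$, and all other agents have price $n^2$. For $n_0\ge3$ we have $n_0\le n\le n_0^4$.

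Let $T$ be a set of vertex copies, and let $e(T)$ count the edges $(u,v)$ with $u_1,v_2\in T$. Every separator covers all links between the cliques. Conversely, every such cover that omits $s_1$ and $s_2$ is a separator.

A cover that avoids $T$ contains at least one of $e_1,e_2$ on each added path. It contains both when both ends of the path are in $T$. This many agents also suffice, together with all vertex copies outside $T$. So the smallest separator that avoids $T$ has size between $\kappa(M+e(T))$ and $\kappa(M+e(T))+2n_0$. For $1\le m\le M$ and the odd number $r=\kappa(M+m)-1$, we obtain
$$T\text{ is an $r$-shield}\iff e(T)\ge m .$$

Run an $\alpha$-approximation algorithm with $1\le\alpha\le n$ for each $m$. When $m$ is the optimal value of the Densest $k$-Subgraph instance, $\mathrm{OPT}_r\le2k<n$. The output then consists of at most $2\alpha k$ vertex copies. It gives at most $2\alpha k$ vertices of $\Gamma$ that span at least $m$ edges.

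If there are more than $k$ of these vertices, repeatedly delete one of minimum degree until $k$ remain. This never lowers the edge density, so at least $m\,k(k-1)/(2\alpha k)^2\ge m/(8\alpha^2)$ edges remain. We thus obtain an $8\alpha^2$-approximation for Densest $k$-Subgraph. With $a_1=a+1$, this contradicts [24] for large $n_0$.

(ii) Take $F=n$. The sets that tolerate $F$ adversaries, and those that tolerate $\lfloor F/2\rfloor$, are then exactly the connected dominating sets. Approximating their minimum size within some constant times $\ln n$ is NP-hard, by the reduction from set cover in [10] and the hardness result of [25]. ■

*Remark 4.12:* Both parts extend to randomized algorithms under the randomized forms of the hypotheses. With $\varepsilon=1/r$, Theorem 4.10 returns an exact $r$-shield. Under the randomized ETH, its factor $\varepsilon^{-2}$ therefore cannot be replaced by any power of $\log(1/\varepsilon)$. We do not claim that the exponent $2$ is optimal.

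## V. AN EXAMPLE

Let $r=2F+1$. Arrange $n/r\ge4$ cliques of $r$ agents in a row. Join consecutive cliques by perfect matchings, except for a middle pair, which is joined by a single link $uv$.

The network has connectivity one, so without trust it cannot tolerate a single Byzantine agent. Every interior clique is a separator. A connected dominating set, as required in [6], therefore has at least $n/r-2$ agents.

On the other hand, each of the two halves is $r$-connected. So $\{u,v\}$ is an $r$-shield, and two trusted agents tolerate $F$ adversaries. By Theorem 4.6, Algorithm 1 protects $O(\log n)$ agents on this network.

## VI. CONCLUSION

We studied the cheapest set of trusted agents that makes distributed optimization resilient to $F$ Byzantine agents, in a known undirected network with relaying. For equal prices, the best polynomial-time approximation factor is $\Theta(\log n)$ unless P = NP. For arbitrary prices, exact tolerance is hard to approximate within an almost polynomial factor under ETH, while giving up any fixed fraction of the tolerance restores the factor $O(\log n)$. The results do not cover directed networks. They also do not cover protocols restricted to one-hop filtering, which need robustness conditions stronger than connectivity.
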